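\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,xspace,hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\alg}{\texttt{Whittle-Sweep}\xspace}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Cut}{\mathtt{Cut}}
\newcommand{\Fit}{\mathtt{Fit}}
\DeclareMathOperator{\spn}{sp}

\title{Rate-Optimal Learning of Whittle Indices for Restless Multi-Armed Bandits without Value Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Whittle index policy for restless multi-armed bandits (RMAB) uses one function per arm, the index. Existing guarantees for learning it require Q-functions to be represented as well, and treat the states one at a time. We show that representing the index is enough. Our algorithm, \alg, learns the whole index function of an average-reward arm on a general state space from one trajectory, given only a class $\cF$ that approximately contains the index. Under mixing, coverage and quantitative indexability conditions, it reaches root mean square error $\epsilon$ after $\tO(\log|\cF|/\min\{\epsilon,\zeta\}^2)$ transitions, times a polynomial in the constants of these conditions. Here $\zeta$, which is positive for every such arm, is the scale at which near-ties among index values separate. For an index given by a ReLU network of any depth, the mean square error after $k$ transitions is $\tO(1/k)$. We also prove lower bounds of order $\log|\cF|/\epsilon^2$ and $\log|\cF|/\zeta^2$. The second shows that tiny near-ties can make even a rough estimate of the index exponentially expensive.
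\end{abstract}

\section{Introduction}

In the restless multi-armed bandits (RMAB) problem \cite{whittle}, a controller activates $K$ of $N$ arms in each period. Every arm is a Markov decision process (MDP) that keeps moving whether or not it is activated. Optimal control is PSPACE-hard \cite{pt}. The usual remedy is to give each state $s$ of each arm a number $W(s)$, its Whittle index, and to activate the arms with the largest indices. Under a global stability condition, this policy is asymptotically optimal \cite{ww}.

When the MDPs are unknown, $W$ has to be learned, and there are three main approaches. First, tabular two-timescale Q-learning \cite{ab} maintains a separate Q-table for each state whose index is wanted. Second, these tables can be replaced by linear functions \cite{xwls} or neural networks \cite{xl,robledo}. In particular, Xiong and Li \cite{xl} state an $\mathcal{O}(1/k^{2/3})$ bound, up to approximation terms, for a two-layer network with Markovian data, and propose deep networks as the next step. Their algorithm still performs one training run per state, and its network must approximate the Q-function of each run. Third, NeurWIN \cite{neurwin} and DeepTOP \cite{deeptop} train a network that maps states directly to indices. This suits large state spaces, but no sample complexity bound is known for these methods.

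There is reason to doubt that any such bound exists. The index describes optimal \emph{policies}, and it can be simple while the value functions are arbitrarily complicated. In general MDPs, a class that contains an optimal policy is not enough for efficient learning. Even when all transition densities are bounded, the sample complexity is exponential in the square root of the horizon \cite{kls,li}. This leads to the following question.

\begin{quote}
\emph{Can the Whittle index be learned at the rate of supervised regression when only the index, and no value function, can be approximated?}
\end{quote}

We show that it can, and we identify the one additional cost. The contributions are as follows.

$\bullet$ We introduce \alg, which raises the subsidy for passivity in steps chosen from the data and relearns the optimal passive set at each step. It uses one trajectory, without resets, and fits neither a value function nor a model.

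$\bullet$ We prove that it needs $\tO(\log|\cF|/\min\{\epsilon,\zeta\}^2)$ transitions, with polynomial dependence on the mixing, coverage and indexability constants and no explicit dependence on the number of states (Theorem~\ref{thm:main}). This gives the rate $\tO(1/k)$ for deep ReLU networks and the minimax regression rate for smooth indices. To our knowledge, it is the first finite-sample guarantee for the index function of a restless arm on a general state space.

$\bullet$ We prove matching lower bounds in both regimes (Theorem~\ref{thm:lower}). In particular, the parameter $\zeta$ cannot be removed, and its exponent cannot be improved, by any algorithm.

\section{Preliminaries}

\textbf{RMAB.} Each arm has a standard Borel state space $\cS$ and two actions, passive ($a=0$) and active ($a=1$). Action $a$ in state $s$ gives a reward in $[0,1]$ with mean $r(s,a)$ and a next state with law $P_a(s,\cdot)$. The goal is to maximize the long-run average reward with $K$ active arms per period. Whittle's relaxation imposes this constraint only on average. A multiplier $\lambda$, interpreted as a subsidy for passivity, then decouples the arms. We therefore consider one arm.

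\textbf{Whittle Index Policy.} The optimality equation at subsidy $\lambda$ is
\begin{equation}\label{eq:bellman}
Q_\lambda(s,a)+\beta_\lambda=r(s,a)+\lambda(1-a)+P_aV_\lambda(s),\qquad V_\lambda(s)=\max_aQ_\lambda(s,a),
\end{equation}
where $\beta_\lambda$ is the optimal average reward. Let $D_\lambda(s)=Q_\lambda(s,1)-Q_\lambda(s,0)$. The index $W(s)$ is the subsidy at which $D_\lambda(s)$ changes sign. For a stationary, possibly randomized, policy $\pi$, write $P_\pi$ for its kernel.

\begin{assumption}[Mixing]\label{as:mix}
There is an integer $\tau\ge1$ such that $d_{TV}(P_\pi^\tau(s,\cdot),P_\pi^\tau(s',\cdot))\le1/2$ for all $\pi,s,s'$.
\end{assumption}

\begin{assumption}[Coverage]\label{as:cov}
The stationary distribution $\mu$ of a known behavior policy satisfies $P_a(s,\cdot)\le C\mu$ for all $s,a$.
\end{assumption}

\begin{assumption}[Indexability]\label{as:ind}
There are $g\in(0,1]$ and a measurable $W:\cS\to\mathbb{R}$ such that $D_\lambda(s)(W(s)-\lambda)\ge g\,(W(s)-\lambda)^2$ for all $s,\lambda$.
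\end{assumption}

Assumption~\ref{as:mix} follows from the one-step contraction assumed in \cite{xl}. Assumption~\ref{as:cov} is pushforward concentrability \cite{xj}, the coverage condition of the lower bound in \cite{li} quoted above. Assumption~\ref{as:ind} holds if $D_\lambda(s)$ decreases in $\lambda$ at rate at least $g$, a quantitative form of the strong indexability of \cite{neurwin}. It does not require monotonicity. On a finite state space $D_\lambda(s)$ is piecewise linear in $\lambda$, and the assumption holds for some $g$ whenever every state has exactly one zero.

Put $G=1+2\tau$. Lemma~\ref{lem:aux} shows that \eqref{eq:bellman} has a bounded solution, that $D_\lambda$ is unique, and that
\begin{equation}\label{eq:sector}
|W(s)|\le G,\qquad D_\lambda(s)=\theta_\lambda(s)\,(W(s)-\lambda)\quad\text{with }\theta_\lambda(s)\in[g,G].
\end{equation}

\textbf{Learning the Index Function.} The learner controls one trajectory of the arm. It knows $\tau,C,g$, the behavior policy and a finite class $\cF$ of measurable functions, which we may take to be clipped to $[-G,G]$. It does not know $r$, $P_a$ or $\mu$. We write $\mu(h)=\int h\,d\mu$, $\|h\|=\mu(h^2)^{1/2}$ and $\spn(h)=\sup h-\inf h$. Let $f^*\in\cF$ be closest to $W$, and let $\alpha=\|f^*-W\|$.

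A small $\alpha$ says nothing about the complexity of $Q_\lambda$. For example, adding $\Phi(s)-P_a\Phi(s)$ to the reward, for any bounded $\Phi$, adds $\Phi$ to every $Q_\lambda$ and leaves $W$ unchanged.

\section{Subsidy Sweeping for Whittle Index}

Given an accuracy $\epsilon\in(0,1]$ and a failure probability $\delta\in(0,1)$, set
\begin{gather*}
\rho=\frac{60G}{g},\qquad \kappa=18CG^2\rho,\qquad x_0=\frac{g\epsilon}{2\rho\kappa},\qquad \xi=\frac{x_0}{\kappa},\qquad J=\Big\lceil\log_2\frac{2G}{x_0}\Big\rceil,\\
T=\tau\Big\lceil\log_2\frac{G^2}{\xi}\Big\rceil,\qquad Y=2(T+1)(G+1)+36G^2,\qquad \delta'=\frac{\delta x_0}{30GJ},\qquad \iota=\log\frac{|\cF|}{\delta'}.
\end{gather*}
To \emph{draw a state} means to run the behavior policy until it has mixed. We treat these draws as independent samples from $\mu$ until Appendix~\ref{app:main}, which accounts for the error. The algorithm has four components.

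\textbf{Rollout.} Given a state $s_0$, a subsidy $\lambda\in[-G,G]$ and a passive set $S\subseteq\cS$, choose $a_0$ by a fair coin and then play $a_t=\one\{s_t\notin S\}$ for $t=1,\dots,T$. Return
\[
y(s_0,\lambda,S)=2(2a_0-1)\sum_{t=0}^T\big(r_t+\lambda(1-a_t)\big).
\]

\textbf{Aggregation.} Each $f\in\cF$ is an expert with initial weight $w_f=1$. At a state $s$, it either gives advice $z_f(s)$ or abstains. In round $t=1,\dots,n$, let $z_t(s)$ be the weighted mean of the advice given at $s$, or $0$ if all experts abstain. Let $v_{t,f}(s)=z_f(s)-z_t(s)$ where $f$ gives advice, and $v_{t,f}(s)=0$ elsewhere. Draw a state $s_t$, obtain feedback $y_t$, and update
\begin{equation}\label{eq:prod}
w_f\leftarrow w_f\,\big(1+\eta\,y_t\,v_{t,f}(s_t)\big).
\end{equation}
The output is the function $\bar z=\frac1n\sum_tz_t$. This is the Prod update \cite{cms,gsv} with specialist experts \cite{fssw}. We use it in two ways.

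\textbf{Cutting at a scale.} The routine $\Cut_\pm(u,S,x)$ looks for the states with $\pm(W-u)\le x$. Expert $f$ advises $0$ where $\pm(f-u)\le2x$, advises $1$ where $\pm(f-u)\ge\rho x/2$, and abstains in between. Aggregation is run with
\[
y_t=\pm y(s_t,u,S)-9Gx,\qquad \eta=\frac{gx}{8Y^2},\qquad n=n(x):=\Big\lceil\frac{128Y^2\iota}{g^2x\xi}\Big\rceil,
\]
and the routine returns the set $\{\bar z<1/2\}$.

\textbf{Fitting the index.} The routine $\Fit$ receives a passive set $S_\lambda$ for every $\lambda\in[-G,G]$. Expert $f$ always advises $f(s)$. Aggregation is run with
\[
y_t=y(s_t,\lambda_t,S_{\lambda_t})\ \text{ for }\lambda_t=z_t(s_t),\qquad \eta=\frac{g}{8Y^2},\qquad n=\Big\lceil\frac{128Y^2\iota}{g^2\epsilon^2}\Big\rceil,
\]
and the routine returns $\hat W=\bar z$.

Algorithm~\ref{alg:main} combines them. It starts at a subsidy so low that activating everywhere is optimal. At each step it moves by the largest scale $x$ at which few states appear to have an index near the current subsidy. If there is no such scale, it has met a tie and jumps over it.

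\begin{algorithm}[t]
\caption{\alg: Subsidy Sweeping for Whittle Index}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\cF,\epsilon,\delta,\tau,C,g$.\quad \textbf{Initialization:} $u=-G$, $S=\emptyset$.
\WHILE{$u<G$}
\FOR{$x=2^Jx_0,\ 2^{J-1}x_0,\dots,\ x_0$}
\STATE $A_+\leftarrow\Cut_+(u,S,x)$ and $A_-\leftarrow\Cut_-(u,S,x)$;
\STATE Draw $n(x)$ states. If at most a fraction $8\xi/x$ lie in $A_+\cap A_-$, accept $x$ and exit the for loop;
\ENDFOR
\IF{a scale $x$ was accepted}
\STATE $u'\leftarrow u+x$;
\ELSE
\STATE $A_+\leftarrow\Cut_+(u,S,\rho x_0)$ and $u'\leftarrow u+\rho^2x_0$;
\ENDIF
\STATE $S_\lambda\leftarrow A_+$ for all $\lambda\in[u,u']$; then $S\leftarrow A_+$ and $u\leftarrow u'$;
\ENDWHILE
\STATE \textbf{Return:} $\hat W=\Fit\big((S_\lambda)_{|\lambda|\le G}\big)$.
\end{algorithmic}
\end{algorithm}

\begin{table}[t]
\centering\small
\caption{Approaches to learning the Whittle index.}\label{tab}
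\begin{tabular}{|l|l|l|l|}
\hline
\textbf{Method}&\textbf{Represents}&\textbf{Output}&\textbf{Stated guarantee}\\
\hline\hline
Tabular Q-learning \cite{ab}&Q-functions&one number per state&asymptotic\\
QWINN \cite{robledo}&Q-functions&one number per state&local stability\\
Neural-Q-Whittle \cite{xl}&Q-functions&one number per state&$\mathcal{O}(1/k^{2/3})$ + approx.\ error\\
NeurWIN \cite{neurwin}&index&function&no rate\\
DeepTOP \cite{deeptop}&index, Q-functions&function&no rate\\
\hline\hline
\alg&index&function&$\tO(\log|\cF|/k)$ + approx.\ error\\
\hline
\end{tabular}
\end{table}

\begin{remark}
$\Fit$ is a function-valued version of the slow update in \cite{ab,xl}: it raises the estimate at $s$ when activation looks better at the currently estimated index. The sweep takes the place of the fast Q-learning update. Table~\ref{tab} compares the approaches. Our results concern samples. The update \eqref{eq:prod} enumerates $\cF$, and we make no claim about gradient training.
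\end{remark}

\section{Finite-Time Analysis of \alg}

\subsection{Loss of a Passive Set and Resolution of the Index}

At subsidy $\lambda$, the passive set $\{W\le\lambda\}$ is optimal. We measure any other set by
\[
\ell(\lambda,S)=\mu\big((W-\lambda)_+\one_S+(\lambda-W)_+\one_{\cS\setminus S}\big),
\]
which is $1$-Lipschitz in $\lambda$. A set with positive loss biases the rollouts, and biased rollouts misclassify the states whose index is near $\lambda$. Whether this feedback grows or dies out depends on the mass of those states.

\begin{defn}[Resolution]\label{def:res}
A number $\zeta\in(0,1]$ is a resolution of the index if, for every interval $I$ of length at most $\zeta$, there is $w\in\mathbb{R}$ with $\mu(W\in I\setminus\{w\})\le1/(\rho\kappa)$.
\end{defn}

This is not a further assumption, since every arm has a resolution (Lemma~\ref{lem:res}). Exact ties of any mass are allowed. If the law of $W$ under $\mu$ consists of a density bounded by $B$ and atoms more than $\zeta_0$ apart, then $\min\{1,\zeta_0,1/(\rho\kappa B)\}$ is a resolution.

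\subsection{Main Results}

The notation $\tO$ hides absolute constants and powers of the logarithms of $\tau$, $C$, $1/g$, $1/\epsilon$, $1/\delta$ and $\log|\cF|$. Let $\Gamma=14\rho^2\kappa^2/g=\mathcal{O}(C^2\tau^8/g^5)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:mix}--\ref{as:ind} hold, let $\zeta$ be a resolution of the index, and let $\Gamma\alpha\le\epsilon\le\zeta$. From any initial state, with probability at least $1-\delta$, \alg returns $\hat W$ with $\|\hat W-W\|\le\epsilon$ after at most
\[
\tO\Big(\frac{C^4\tau^{20}}{g^{11}}\cdot\frac{\log(|\cF|/\delta)}{\epsilon^2}\Big)
\]
transitions. In that event, for every $\lambda\in\mathbb{R}$, the policy that activates on $\{\hat W>\lambda\}$ earns average subsidized reward at least $\beta_\lambda-CG\epsilon$.
\end{theorem}

For a target $\epsilon>\zeta$, run the algorithm at accuracy $\zeta$. This gives the bound in the abstract. The last sentence of the theorem says that one learned function nearly solves Whittle's relaxation for all multipliers at once. Infinite classes are handled by discretization.

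\begin{corollary}\label{cor}
Fix $\tau,C,g,\delta$, let Assumptions~\ref{as:mix}--\ref{as:ind} hold, and let $\epsilon\le\zeta$.

(a) Suppose $W$ is within $\epsilon/(2\Gamma)$, in $\|\cdot\|$, of a ReLU network of known architecture. Let the network have input features in $[-1,1]$, $N_l$ layers, and $N_w\ge2$ parameters bounded by $B_w\ge1$. Then $\tO(N_wN_l\log(N_wB_w)/\epsilon^2)$ transitions suffice for error $\epsilon$.

(b) Suppose $\cS=[0,1]^q$ and $W$ lies in a fixed H\"older ball of smoothness $\varsigma$. Then $\tO(\epsilon^{-2-q/\varsigma})$ transitions suffice.
\end{corollary}

In terms of the number $k$ of transitions, the mean square error is $\tO(1/k)$ when the network represents $W$ exactly, and $\tO(k^{-2\varsigma/(2\varsigma+q)})$ in (b). The latter is the minimax rate of nonparametric regression \cite{stone}, although the rewards and kernels need not even be continuous.

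We have not optimized the polynomial in Theorem~\ref{thm:main}. When the index has a bounded density, most of it, including all polynomial dependence on $C$, is a one-time cost.

\begin{theorem}\label{thm:density}
Let Assumptions~\ref{as:mix}--\ref{as:ind} hold, and let the law of $W$ under $\mu$ have density at most $B$. Put $\epsilon_1=\big(g/(16CG^2(B+4))\big)^3$ and let $\Gamma\alpha\le\epsilon\le\epsilon_1$. With probability at least $1-\delta$, one run of \alg followed by repeated calls to $\Fit$ reaches error $\epsilon$ within
\[
\tO\Big(\Big(\frac{\tau^5}{g^2\epsilon^2}+\frac{C^4\tau^{20}}{g^{11}\epsilon_1^2}\Big)\log\frac{|\cF|}{\delta}\Big)\quad\text{transitions.}
\]
\end{theorem}

For the lower bounds, say that a learner \emph{reaches error $\epsilon$} on a family of arms if $\|\hat W-W\|\le\epsilon$ with probability at least $2/3$ on every arm of the family. The learner may be adaptive and randomized, may know the family, and may output any function.

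\begin{theorem}\label{thm:lower}
There are absolute constants $c>0$ and $L_0$ such that the following families exist. In each of them, all arms satisfy Assumptions~\ref{as:mix}--\ref{as:ind} and have their index in a common class $\cF$ of size $2^d$.

(a) For every $d\ge1$ and $\epsilon\le1/32$, there is a family with $\tau=C=g=1$ and resolution $c$ on which reaching error $\epsilon$ takes at least $cd/\epsilon^2$ transitions.

(b) For all integers $L\ge L_0$ and $16L\le d\le2^L$, there is a family of finite arms with
\[
\tau=\mathcal{O}(L^5),\qquad C=\mathcal{O}(L^{11}),\qquad g=1/4,\qquad\text{resolution }\zeta=2^{-L-2},
\]
on which reaching error $cL^{-6}$ takes more than $d/(192\zeta^2)$ transitions.
\end{theorem}

\begin{remark}
In (b), the quantities $\tau$, $C$ and $1/\epsilon$ are polylogarithmic in $1/\zeta$. Theorem~\ref{thm:main} therefore gives $\tO(d/\zeta^2)$ on this family, and the two bounds agree up to logarithmic factors. Taking $d=16L$ shows that no bound polynomial in $\tau,C,1/g,1/\epsilon$ and $\log|\cF|$ alone can hold. Part (a) is the standard regression bound.
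\end{remark}

\subsection{Proof Sketch}

The proof of Theorem~\ref{thm:main} has three steps. We state their lemmas here, under Assumptions~\ref{as:mix}--\ref{as:ind}, and prove them in Appendix~\ref{app:lemmas}.

\subsubsection{Step 1: From One Good Passive Set to Cuts at All Scales}

Coverage turns a loss that is small on average into a bias that is small at every state.

\begin{lemma}\label{lem:roll}
For all $s$, $S$ and $|\lambda|\le G$, we have $|\E\,y(s,\lambda,S)-D_\lambda(s)|\le CG^2\ell(\lambda,S)+\xi$.
\end{lemma}

The next lemma is the only property of aggregation that we need. It does not require the mean feedback to belong to any function class.

\begin{lemma}\label{lem:agg}
In any call to $\Cut_\pm$ with $x\le4G$, or to $\Fit$, let $m_t(s)=\E[y_t\mid\text{past},\,s_t=s]$ and $v_t=v_{t,f^*}$. With probability at least $1-\delta'$,
\[
\frac1n\sum_{t=1}^n\mu\big(m_tv_t-2\eta Y^2v_t^2\big)\le\frac{\iota}{\eta n}.
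\]
\end{lemma}

The expert $f^*$ abstains where the sign of the mean feedback is uncertain. Those states therefore contribute nothing to Lemma~\ref{lem:agg}, however much mass they carry.

\begin{lemma}\label{lem:cut}
Suppose $\Gamma\alpha\le\epsilon$, $|u|\le G$, $\ell(u,S)\le17\rho\xi$ and $x_0\le x\le4G$. Write $\Delta=W-u$ and $\omega=\max\{x,|\Delta|\}$. For each sign, with probability at least $1-\delta'$, the set $A_\pm=\Cut_\pm(u,S,x)$ satisfies
\[
\{\pm\Delta\le x\}\subseteq A_\pm\subseteq\{\pm\Delta<\rho x\}
\]
outside a set $E_\pm$ with $\mu(\omega\one_{E_\pm})\le\xi$.
\end{lemma}

\subsubsection{Step 2: Stability and Cost of the Sweep}

An accepted scale certifies that the new passive set obeys the same loss bound as the old one, so errors do not accumulate. A rejected scale certifies that many states have an index nearby. The cost of each step can then be charged to the mass of those states, and the total mass is one.

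\begin{lemma}\label{lem:sweep}
Suppose $\Gamma\alpha\le\epsilon\le\zeta$. With probability at least $1-2\delta/5$, the while loop draws $\mathcal{O}(\rho JY^2\iota/(g^2\xi^2))$ states and yields $\ell(\lambda,S_\lambda)\le2\rho^2x_0$ for all $|\lambda|\le G$.
\end{lemma}

\subsubsection{Step 3: From Passive Sets to the Index}

It remains to find the zero of $\lambda\mapsto D_\lambda(s)$ for all $s$ at once. The slope $\theta_\lambda(s)$ in \eqref{eq:sector} is unknown and may be irregular, but it never has to be estimated.

\begin{lemma}\label{lem:fit}
Suppose $\Gamma\alpha\le\epsilon$ and $CG^2\ell(\lambda,S_\lambda)\le g\epsilon/16$ for all $|\lambda|\le G$. With probability at least $1-\delta'$, $\Fit$ returns $\hat W$ with $\|\hat W-W\|\le\epsilon$.
\end{lemma}

\section{A Family of Hard Arms}\label{sec:hard}

We now construct the family of Theorem~\ref{thm:lower}(b). Each state displays $2^d$ random signs, and an unknown one of them determines the index. This sign changes the immediate reward only by about $2^{-L}$. Its main effect is that playing according to it earns hidden tickets. A ticket pays only after many further plays that follow the same sign, so a learner who does not know the sign almost never sees a payment. The difficulty is to make the index depend strongly on the sign and not at all on the hidden ticket.

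\textbf{Grid.} Let $\epsilon_0=2^{-L}$ and $h(\lambda)=\frac12(\frac12-|\lambda|)_+$. Let $c_0<\dots<c_{M+1}$, where $M=4L-5$, be the points $\pm(\frac12-t)$ with
\[
t\in\{0\}\cup\{2^{-i}:1\le i\le L\}\cup\{3\cdot2^{-i}:3\le i\le L\}.
\]
They are multiples of $\epsilon_0$, and $-\frac18,0,\frac18$ are consecutive among them. In the variable $t$, the cells are $[0,\epsilon_0]$, $[\epsilon_0,2\epsilon_0]$, $2^{-i}[2,3]$ and $2^{-i}[3,4]$. Hence consecutive points $c<c'$ satisfy
\begin{equation}\label{eq:grid}
\tfrac12\max\{h(c),h(c')\}\le c'-c\le\epsilon_0+\min\{h(c),h(c')\}.
\end{equation}
For $1\le i\le M$, a \emph{spread of $i$} is a random $i'\in\{i-1,i+1\}$ with $\E c_{i'}=c_i$. Define
\[
\phi_i(\lambda)=\E(\lambda-c_{i'})_+-(\lambda-c_i)_+.
\]
This is a $1$-Lipschitz tent function supported on $[c_{i-1},c_{i+1}]$. If $d_-,d_+$ are the lengths of its two cells, its peak is $\phi_i(c_i)=d_-d_+/(d_-+d_+)\ge h(c_i)/4$, by \eqref{eq:grid}.

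\textbf{Constants.} Set
\[
\Lambda=8L,\qquad p=\frac1{4M\Lambda},\qquad R=\frac{16M}{p},\qquad \vartheta=\frac1{4R},\qquad \gamma=1-\frac p{R+1}.
\]
For a geometric variable $X\ge1$ with mean $R$, put $R'=\E\sum_{t=1}^X\gamma^t$ and $\bar\gamma=\E\gamma^{1+X}=\gamma R'/R$. Then $\bar\gamma\ge1-p$ and $(1-p)R\le R'\le R$. Finally, let
\[
\chi=(1-p)\bar\gamma,\qquad \varrho=\frac{\chi}{\chi+M(1-\chi)},\qquad q_k=\frac{h(c_k)}{p(1-\vartheta)\varrho^\Lambda R'\phi_k(c_k)}\quad(1\le k\le M).
\]
Since $1-\varrho\le M(1-\chi)\le2pM$, we have $\varrho^\Lambda\ge1/2$. Consequently $q_k\le16/(pR)=1/M$.

\textbf{States.} A state has four parts:
\begin{itemize}
\item a \emph{position}, either choice $i$ with $1\le i\le M$ or rest $i$ with $0\le i\le M+1$;
\item a \emph{ticket}, either $\emptyset$ or a triple $(k,l,b)$ with $1\le k\le M$, $1\le l\le\Lambda$ and $b\in\{0,1\}$;
\item \emph{signs} $\sigma_1,\dots,\sigma_{2^d}\in\{\pm1\}$;
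\item a \emph{tag} in $\{1,\dots,2^{8L}\}$.
\end{itemize}
Signs and tag are redrawn uniformly and independently in every period. The pair (ticket, tag) is displayed through an unknown permutation $\Pi$ of the set of all such pairs, which merely relabels the states. An arm of the family is specified by $\Pi$ and by $j\in\{1,\dots,2^d\}$. An action $a$ \emph{matches} if $2a-1=\sigma_j$.

\textbf{Rewards.} Rewards are Bernoulli, drawn independently of the next state. The mean is $\frac12+(a-\frac12)c_i$ at rest $i$, and $\frac12+(a-\frac12)(c_i+\sigma_j\epsilon_0)$ at choice $i$. All means lie in $[\frac14,\frac34]$.

\textbf{Transitions.} Initially, and with probability $1-\gamma$ in every period, the position and ticket are drawn from a restart law $\nu$. Under $\nu$ the position is uniform. Independently, the ticket is $\emptyset$ with probability $1/2$, and otherwise has $(k,l)$ uniform and $b\sim\mathrm{Ber}(\vartheta)$. If there is no restart, the arm moves as follows.

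At a rest position the ticket is kept. The arm moves to a uniformly random choice position with probability $1/R$, and otherwise stays.

At choice $i$, the ticket is updated first.
\begin{itemize}
\item With probability $p$ it is discarded. If the action matched, a new ticket $(k,\Lambda,1)$ is then \emph{issued} with probability $q_k$, for each $k$. If none is issued, the ticket is $\emptyset$.
\item With probability $1-p$ it is kept, unless it has the form $(i,l,b)$. Such a ticket becomes $\emptyset$ after a mismatch, and $(i,l-1,b)$ after a match. If $l-1=0$, it is \emph{redeemed} and becomes $\emptyset$.
\end{itemize}
Let $b'$ be the bit of the ticket just redeemed if there is one, and a fresh $\mathrm{Ber}(\vartheta)$ bit otherwise. The arm moves to rest $i$ if $b'=0$, and to rest $i'$, for a spread $i'$ of $i$, if $b'=1$.

\begin{lemma}\label{lem:hard}
With any behavior policy, these arms satisfy Assumptions~\ref{as:mix}--\ref{as:ind} with $\tau=\mathcal{O}(L^5)$, $C=\mathcal{O}(L^{11})$ and $g=1/4$, and $C\mu$ dominates the uniform distribution on $\cS$. The index $W_j$ equals $c_i$ at rest $i$. At choice $i$ it is the unique zero of
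\[
F(\lambda)=c_i-\lambda+\sigma_j\big(\epsilon_0+h(\lambda)\big).
\]
This zero is at least $c_{i+1}$ if $\sigma_j=1$, and at most $c_{i-1}$ if $\sigma_j=-1$. Moreover, $\epsilon_0/4$ is a resolution.
\end{lemma}

The index depends on neither the ticket nor $\Pi$, so we take $\cF=\{W_1,\dots,W_{2^d}\}$. Appendix~\ref{app:lower} proves the lemma and shows that $j$ is hard to identify.

\section{Conclusion}

Under mixing, coverage and quantitative indexability, the Whittle index can be learned without approximating any value function. Up to logarithms and a polynomial in the constants of these conditions, the worst-case cost is that of supervised regression at accuracy $\min\{\epsilon,\zeta\}$. Three questions remain open. The first is for which classes the sweep can be made computationally efficient. The second is what can replace Assumption~\ref{as:cov} for arms with deterministic continuous dynamics, which it excludes. The third is whether $\zeta$ is still necessary when $D_\lambda$ is monotone in $\lambda$, a property that our hard arms do not have.

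\appendix

\section{Related Work}

\textbf{Learning and Computing Whittle Indices.} The analyses in \cite{ab,xwls,xl,robledo} represent Q-functions, and none of their results is used here. The finite-sample bounds of \cite{wu} control the $N$-armed reward, but they are tabular and use a generative model. Parameterizing the index directly is the idea of \cite{neurwin}, which shows that a network whose threshold policies are near-optimal is close to the index. It does not bound the cost of finding such a network. For a known finite arm, following the optimal policy as the subsidy varies is the classical way to compute indices \cite{nm,ggk}. Our sweep is a statistical version of that idea.

\textbf{Policy Realizability.} Rollout-based policy search \cite{cpi,psdp} has polynomial guarantees when the policy class is closed under policy improvement, which we do not assume. The benefit of having few nearly indifferent states is known for classification-based policy iteration \cite{capi}, and curricula of nearby tasks are studied in \cite{curr}. Our lower bound borrows the random relabeling of hidden states from \cite{sekhari,kls}. It also borrows the combination of locks, canceling decoys and geometric scales from \cite{kls,li}. Those constructions constrain the optimal policy of a single MDP, whereas ours must control the optimal policy at every subsidy.

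\textbf{Online Aggregation.} Lemma~\ref{lem:agg} is a standard second-order bound in the style of \cite{cms,gsv,boa}, and its proof is included for completeness. Multiplicative weights with queries at an aggregate of the experts were used for noisy contextual search in \cite{lls}.

\section{Proofs of the Lemmas for Steps 1--3}\label{app:lemmas}

Throughout, $e=|f^*-W|$. The condition $\Gamma\alpha\le\epsilon$ is the same as $\alpha\le\xi/(7\rho)$.

\subsection{Proof of Lemma~\ref{lem:roll}}
\begin{proof}
Let $\pi$ be the policy with passive set $S$, and put $H(s)=V_\lambda(s)-Q_\lambda(s,\pi(s))\ge0$. By \eqref{eq:sector}, $\mu(H)\le G\ell(\lambda,S)$. Summing \eqref{eq:bellman} along the rollout shows that the expected subsidized return, given $a_0=a$, is
\[
Q_\lambda(s,a)+(T+1)\beta_\lambda-\sum_{t=0}^{T-1}P_aP_\pi^tH(s)-P_aP_\pi^TV_\lambda(s).
\]
The mean of $y$ is the difference between these returns for $a=1$ and $a=0$. By Assumption~\ref{as:cov}, the functions $P_0H$, $P_1H$ and $P_\pi H$ take values in $[0,C\mu(H)]$. So the term $t=0$ contributes at most $C\mu(H)$ to the bias. By Assumption~\ref{as:mix}, each term $t\ge1$ contributes at most $\spn(P_\pi^tH)\le2^{-\lfloor(t-1)/\tau\rfloor}C\mu(H)$. Together they contribute at most $(1+2\tau)C\mu(H)\le CG^2\ell(\lambda,S)$. The last term contributes at most $2^{-T/\tau}\spn(V_\lambda)\le\xi$, because $\spn(V_\lambda)\le G^2$ by Lemma~\ref{lem:aux}.
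\end{proof}

\subsection{Proof of Lemma~\ref{lem:agg}}
\begin{proof}
In both routines $|y_t|\le Y$ and $|\eta y_tv_{t,f}|\le1/2$, so the weights stay positive. By the definition of $z_t$ we have $\sum_fw_fv_{t,f}(s_t)=0$, so the total weight stays equal to $|\cF|$. With $X_t=\eta y_tv_t(s_t)$, this gives $\prod_t(1+X_t)\le|\cF|$.

For $|X|\le1/2$ we have $(1+X)^{-1}\le1-X+2X^2$. Therefore
\[
\prod_{i\le t}(1+X_i)^{-1}\exp\big(\E[X_i-2X_i^2\mid\text{past}]\big)
\]
is a nonnegative supermartingale starting at $1$. By Markov's inequality, its final value is at most $1/\delta'$ with probability at least $1-\delta'$. In that event, $\sum_t\E[X_t-2X_t^2\mid\text{past}]\le\iota$. Each summand is at least $\eta\,\mu(m_tv_t-2\eta Y^2v_t^2)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cut}}
\begin{proof}
We treat the sign $+$. The other case follows by negating $\Delta$, $f-u$, $D_u$ and $y$. By Lemma~\ref{lem:roll}, the bias of a rollout is at most $17CG^2\rho\xi+\xi\le\kappa\xi\le x$. The mean feedback $m$ thus satisfies
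\[
|m-(D_u-9Gx)|\le x,\qquad |m|\le11G\omega.
\]
Call a state \emph{regular} if $e\le\omega/2$. At a regular state, \eqref{eq:sector} gives the following.
\begin{enumerate}
\item If $\Delta\le x$, then $f^*-u\le3x/2$ and $f^*$ advises $0$. If $\Delta\ge\rho x$, then $f^*-u\ge\rho x/2$ and $f^*$ advises $1$.
\item If $f^*$ advises $0$, then $\Delta\le4x$. For $\Delta\ge0$ we get $m\le-4Gx$, and for $\Delta<0$ we get $m\le-g|\Delta|-8Gx$. In both cases $m\le-g\omega$.
\item If $f^*$ advises $1$, then $\Delta>x$ and $3\Delta/2\ge\rho x/2$. So $\Delta\ge20Gx/g$, and $m\ge g\Delta-10Gx\ge g\omega/2$.
\end{enumerate}
Define $\mathrm{err}_t=z_t\one\{\Delta\le x\}+(1-z_t)\one\{\Delta\ge\rho x\}$. Since $z_t\in[0,1]$, regular states satisfy $mv_t\ge g\omega|v_t|/2$ and $|v_t|\ge\mathrm{err}_t$. At all states, $2\eta Y^2v_t^2\le g\omega|v_t|/4$. At irregular states we use $|m|\le11G\omega$ and $\omega<2e$. Hence, everywhere,
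\[
mv_t-2\eta Y^2v_t^2\ge\frac g4\,\omega\,\mathrm{err}_t-24Ge.
\]
Let $E_+$ be the set on which either inclusion fails. On $E_+$ the average of $\mathrm{err}_t$ over $t$ is at least $1/2$. Lemma~\ref{lem:agg} now gives
\[
\mu(\omega\one_{E_+})\le\frac8g\Big(\frac{\iota}{\eta n}+24G\alpha\Big)=\frac{64Y^2\iota}{g^2xn}+\frac{16}5\rho\alpha\le\xi.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sweep}}
\begin{proof}
Since $x\le Y$, we have $n(x)\xi/x\ge128\iota$. By the multiplicative Chernoff bounds, each acceptance test satisfies the following with probability at least $1-\delta'$:
\begin{equation}\label{eq:test}
\text{accept}\ \Rightarrow\ \mu(A_+\cap A_-)\le16\xi/x,\qquad \text{reject}\ \Rightarrow\ \mu(A_+\cap A_-)\ge4\xi/x.
\end{equation}
Every step advances $u$ by at least $x_0$, so there are at most $(2G/x_0+1)(3J+4)\le12GJ/x_0$ cuts and tests. With probability at least $1-2\delta/5$, all tests satisfy \eqref{eq:test}, and every cut that meets the hypotheses of Lemma~\ref{lem:cut} satisfies its conclusion. We work on this event.

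We prove by induction that $\ell(u,S)\le17\rho\xi$ at the start of every step. The initial loss is zero because $W\ge-G$. Assume the bound at the current step. For a given scale $x$, put $E=E_+\cup E_-$, so that $\mu(\omega\one_E)\le2\xi$.

\emph{Accepted scale.} Let $\lambda\in[u,u+x]$. Since $|W-\lambda|\le2\omega$, the set $E$ contributes at most $4\xi$ to $\ell(\lambda,A_+)$. Outside $E$, a state not in $A_+$ has $W>u+x$ and contributes nothing. A state in $A_+\setminus E$ contributes only if $0<\Delta<\rho x$. It then lies in $A_-$ and contributes at most $\rho x$. Thus $\ell(\lambda,A_+)\le4\xi+16\rho\xi\le17\rho\xi$.

\emph{Rejected scale.} We have $\mu(E)\le2\xi/x$ and $(A_+\cap A_-)\setminus E\subseteq\{|\Delta|<\rho x\}$. By \eqref{eq:test},
\begin{equation}\label{eq:mass}
\mu(|W-u|<\rho x)\ge2\xi/x.
\end{equation}

\emph{No accepted scale.} The interval $I=[u-\rho x_0,\,u+\rho^2x_0]$ has length at most $2\rho^2x_0\le\epsilon\le\zeta$. Take $w$ from Definition~\ref{def:res}. Applying \eqref{eq:mass} at $x_0$ gives $\mu(|\Delta|<\rho x_0)\ge2/\kappa>1/(\rho\kappa)$, which forces $|w-u|<\rho x_0$. For $x=\rho x_0$ it follows that
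\[
\mu(x<\Delta\le\rho x)\le1/(\rho\kappa).
\]
Consider the cut $A_+$ at this scale, and the subsidy $u'=u+\rho x$. Outside $E_+$, only states with $x<\Delta\le\rho x$ contribute to the loss, each at most $\rho x$. On $E_+$ we use $|W-u'|\le(1+\rho)\omega$. Hence
\[
\ell(u',A_+)\le\frac{\rho^2x_0}{\rho\kappa}+(1+\rho)\xi=(1+2\rho)\xi.
\]
This completes the induction. Because $\ell$ is $1$-Lipschitz, both kinds of step give $\ell(\lambda,S_\lambda)\le17\rho\xi+\rho^2x_0\le2\rho^2x_0$.

\emph{Cost.} Let $u_k$ be the subsidy at the start of step $k$. Let $\bar x_k$ be the accepted scale, or $x_0/2$ if there is none. Summing a geometric series, step $k$ draws $\mathcal{O}(Y^2\iota/(g^2\xi\bar x_k))$ states. Only the last step can have $\bar x_k=2^Jx_0$. Any step with a smaller $\bar x_k$ rejected the scale $2\bar x_k$, so \eqref{eq:mass} gives
\[
\xi/\bar x_k\le\mu(|W-u_k|<2\rho\bar x_k).
\]
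Fix one of the $J+1$ smaller values $x$. The points $u_k$ with $\bar x_k=x$ are at least $x$ apart, so any real number is within $2\rho x$ of at most $4\rho+1$ of them. Therefore $\sum_k\xi/\bar x_k\le(4\rho+1)(J+1)+1$, which proves the bound on the number of draws.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fit}}
\begin{proof}
By Lemma~\ref{lem:roll}, every rollout has bias at most $g\epsilon/16+\xi\le b:=g\epsilon/8$. Also $G\alpha\le b$. Since $W-z_t=v_t+(W-f^*)$, \eqref{eq:sector} gives
\[
m_tv_t\ge gv_t^2-(Ge+b)|v_t|\ge\frac g2v_t^2-\frac{(Ge+b)^2}{2g}.
\]
Here $2\eta Y^2=g/4$. Convexity and Lemma~\ref{lem:agg} yield
\[
\|f^*-\bar z\|^2\le\frac1n\sum_t\|v_t\|^2\le\frac{32Y^2\iota}{g^2n}+\frac{2(G\alpha+b)^2}{g^2}\le\frac{\epsilon^2}4+\frac{\epsilon^2}8.
\]
Adding $\alpha\le\epsilon/8$ to the square root gives $\|\bar z-W\|\le\epsilon$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:density} and Corollary~\ref{cor}}\label{app:main}

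\begin{proof}[Proof of Theorem~\ref{thm:main}]
First suppose that the draws are exact. Since $CG^2\cdot2\rho^2x_0=g\epsilon/18$, Lemma~\ref{lem:sweep} supplies the hypothesis of Lemma~\ref{lem:fit}. With probability at least $1-\delta/2$, the error is then at most $\epsilon$ and the number of draws is $\mathcal{O}(\rho JY^2\iota/(g^2\xi^2))$.

On every run, the number of draws is at most $\bar n=15GJ\,n(x_0)/x_0$. Implement a draw by following the behavior policy for $T_0=\tau\lceil\log_2(2\bar n/\delta)\rceil$ periods. Given the past, the resulting state has law within $\delta/(2\bar n)$ of $\mu$ in total variation. The real run can therefore be coupled to agree with the exact one with probability at least $1-\delta/2$.

Each draw, together with its rollout, takes at most $T_0+T+1=\tO(\tau)$ transitions. Substituting $Y=\tO(\tau^2)$, $\rho=\mathcal{O}(\tau/g)$ and $1/\xi=\mathcal{O}(C^2\tau^7/(g^4\epsilon))$ gives the stated bound.

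Finally, let $S=\{\hat W\le\lambda\}$. A state contributes to $\ell(\lambda,S)$ only if $|W-\lambda|\le|W-\hat W|$, so $\ell(\lambda,S)\le\epsilon$. Summing \eqref{eq:bellman} as in the proof of Lemma~\ref{lem:roll}, the average reward is at least $\beta_\lambda-C\mu(H)\ge\beta_\lambda-CG\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:density}]
We have $B\epsilon_1\le1/(\rho\kappa)$, so $\epsilon_1$ is a resolution. Choose $k\ge0$ with $2^k\epsilon\in(\epsilon_1/2,\epsilon_1]$, and run \alg at accuracy $2^k\epsilon$. Then, for $\epsilon'=2^{k-1}\epsilon,\dots,\epsilon$, replace $\hat W$ by the output of $\Fit$ at accuracy $\epsilon'$, using $S_\lambda=\{\hat W\le\lambda\}$. Allow each stage failure probability $\delta/(k+1)$.

Suppose that $\|\hat W-W\|\le2\epsilon'$ before a stage. Split the loss according to whether $|W-\lambda|\le t$, where $t=(\epsilon')^{2/3}$. This gives
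\[
\ell(\lambda,S_\lambda)\le Bt^2+\frac{\|\hat W-W\|^2}{t}\le(B+4)(\epsilon')^{4/3}\le\frac{g\epsilon'}{16CG^2}.
\]
By Lemma~\ref{lem:fit}, the error after the stage is at most $\epsilon'$. The stage takes $\tO(\tau^5\log(|\cF|/\delta)/(g\epsilon')^2)$ transitions, and these costs sum geometrically.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
(a) By induction on $l$, the activations in layer $l$ are at most $(N_wB_w)^l$ in absolute value, and changing every parameter by at most $t$ changes them by at most $lt(N_wB_w)^l$. Let $\cF$ consist of the clipped networks whose parameters lie on a grid of spacing $t=\epsilon/(2\Gamma N_l(N_wB_w)^{N_l})$. Then $\Gamma\alpha\le\epsilon$ and $\log|\cF|=\mathcal{O}(N_w\log(B_w/t))$.

(b) The H\"older ball has a sup-norm $t$-net of log-cardinality $\mathcal{O}(t^{-q/\varsigma})$ \cite[Theorem 2.7.1]{vw}. Take $t=\epsilon/\Gamma$. In both cases, apply Theorem~\ref{thm:main}.
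\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\subsection{Proof of Part (a)}
\begin{proof}
This is Assouad's argument. Let the next state always be uniform on $\{1,\dots,d\}\times[0,1]$. For $v\in\{0,1\}^d$, let the passive reward be $0$, and let the active reward at $(i,t)$ be Bernoulli with mean $W_v(i,t)=\frac14+\frac t4+8\epsilon v_i$. Then $D_\lambda=W_v-\lambda$ and $\tau=C=g=1$. The index has density at most $4$, and hence a constant resolution.

Changing one bit of $v$ changes the law of $n$ transitions by $\mathcal{O}(n\epsilon^2/d)$ in Kullback--Leibler divergence. If $n\le cd/\epsilon^2$ with $c$ small, Pinsker's inequality shows that any estimate of a uniformly random $v$ has at least $0.45d$ wrong bits in expectation. On the other hand, decode each bit from $\hat W$ by least squares. A wrong bit contributes at least $16\epsilon^2/d$ to $\|\hat W-W_v\|^2$. A learner that reaches error $\epsilon$ thus has at most $\frac23\cdot\frac d{16}+\frac d3=0.375d$ wrong bits in expectation, a contradiction.
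\end{proof}

\subsection{Proof of Lemma~\ref{lem:hard}}
\begin{proof}
Because of the restarts, Assumption~\ref{as:mix} holds with $\tau=\lceil1/(1-\gamma)\rceil=\mathcal{O}(L^5)$. Under $\mu$, every (position, ticket) pair has probability at least
\[
\frac1C:=(1-\gamma)\cdot\frac1{2M+2}\cdot\frac{\vartheta}{2M\Lambda}=\Omega(L^{-11}).
\]
Signs and tag are uniform and independent of this pair under $\mu$, under every $P_a(s,\cdot)$, and under the uniform distribution. So $C\mu$ dominates all of these laws.

A solution of the $\gamma$-discounted optimality equation for the dynamics without restarts also solves \eqref{eq:bellman} for the arm, with the same $D_\lambda$, because restarts add only a constant. We solve the discounted equation at a fixed $\lambda$.

At rest $i$ the action does not affect the transition. So $D_\lambda=c_i-\lambda$, and the optimal subsidized reward is $\frac12+\frac{c_i}2+(\lambda-c_i)_+$ per period. The rest that follows choice $i$ therefore has expected discounted reward
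\[
R'\big(\tfrac12+\tfrac{c_i}2+(\lambda-c_i)_++b'\phi_i(\lambda)\big).
\]
Define $\psi(\emptyset)=0$ and
\[
\psi(k,l,b)=(b-\vartheta)\varrho^lR'\phi_k(\lambda),\qquad 0\le l\le\Lambda.
\]
Thus $\psi(k,0,b)$ is the gain from redeeming a ticket instead of using a fresh bit. The definition of $q_k$ gives
\begin{equation}\label{eq:issue}
p\sum_kq_k\,\psi(k,\Lambda,1)=h(\lambda).
\end{equation}
Indeed, the two sides agree at the grid points, are linear between them, and vanish outside $[c_0,c_{M+1}]$.

Let $U(y)$ denote the value of arriving with ticket $y$ at a uniformly random choice position with fresh signs. We verify the candidate $U(y)=U(\emptyset)+\psi(y)/\bar\gamma$. With this continuation value and \eqref{eq:issue}, the value of action $a$ at choice $i$ is, up to a term depending on neither $a$ nor $y$,
\[
r(s,a)+\lambda(1-a)+\one\{\text{match}\}\,h(\lambda)+(1-p)\times
\begin{cases}\one\{\text{match}\}\,\psi(i,l-1,b)&\text{if }y=(i,l,b),\\ \psi(y)&\text{otherwise.}\end{cases}
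\]
The difference between the two actions is therefore
\begin{equation}\label{eq:hardD}
F(\lambda)+\sigma_j\,\theta\,\phi_i(\lambda),
\end{equation}
where $\theta=(1-p)(b-\vartheta)\varrho^{l-1}R'$ in the first case and $\theta=0$ in the second. In both cases $\theta\ge-\vartheta R=-1/4$.

The slopes of $F$ are $-1$, $-\frac12$ and $-\frac32$. So $F$ has a unique zero $w$, and $F(\lambda)(w-\lambda)\ge\frac12(w-\lambda)^2$. By \eqref{eq:grid}, $F(c_{i+1})\ge0$ if $\sigma_j=1$, and $F(c_{i-1})\le0$ if $\sigma_j=-1$. This locates $w$ as claimed. In particular $\phi_i(w)=0$, so $\phi_i(\lambda)\le|w-\lambda|$. Moreover, $w-\lambda$ has sign $\sigma_j$ whenever $\phi_i(\lambda)>0$. It follows that
\begin{equation}\label{eq:hardg}
\big(F(\lambda)+\sigma_j\theta\phi_i(\lambda)\big)(w-\lambda)\ge\tfrac14(w-\lambda)^2,
\end{equation}
and that matching is optimal whenever $\phi_i(\lambda)>0$, whatever the ticket.

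Holding $(k,l,b)$ instead of $\emptyset$ therefore changes the maximal action value by $(1-p)\psi(k,l-1,b)$ at choice $k$, and by $(1-p)\psi(k,l,b)$ at the other choice positions. Averaging over positions, the candidate is consistent if
\[
\psi(k,l,b)=\chi\Big(\frac1M\psi(k,l-1,b)+\Big(1-\frac1M\Big)\psi(k,l,b)\Big).
\]
This holds by the definition of $\varrho$. The remaining equation, for $U(\emptyset)$, is linear and solvable because $\bar\gamma<1$. Hence \eqref{eq:hardD} equals $D_\lambda$, and \eqref{eq:hardg} is Assumption~\ref{as:ind}.

Finally, the linear pieces of $F$ have intercepts in $\epsilon_0\mathbb{Z}$. All index values thus lie in $(\epsilon_0/3)\mathbb{Z}$, and an interval of length $\epsilon_0/4$ contains at most one of them.
\end{proof}

\subsection{Proof of Part (b)}
\begin{proof}
Consider a learner that uses $n\le d/(192\zeta^2)=d/(12\epsilon_0^2)$ transitions, and note that $n<8^L$. Choose $j$ and $\Pi$ uniformly at random.

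\emph{Reduction to identifying $j$.} Take $j\ne j'$ and the choice position with $c_i=0$. There, $|W_j-W_{j'}|\ge1/4$ whenever $\sigma_j\ne\sigma_{j'}$. So $W_j$ and $W_{j'}$ are at least $1/(8\sqrt{M+1})$ apart in $L^2$ of the uniform distribution. That norm is at most $\sqrt C\,\|\cdot\|$, and $\sqrt{C(M+1)}=\mathcal{O}(L^6)$. For small $c$, an error of at most $cL^{-6}$ implies that the nearest $W_{\hat\jmath}$ to $\hat W$ in that norm has $\hat\jmath=j$. It suffices to show that the probability of $\hat\jmath=j$ tends to $0$ as $L\to\infty$, uniformly over learners and $d$.

\emph{Hiding the tickets.} Drawing the tags without replacement changes the law of the run by at most $(n+1)^22^{-8L}\le4^{-L}$ in total variation. Each (ticket, tag) pair is then new. Given everything that came before, its image under $\Pi$ is uniform among the unused pairs. The learner could generate these images itself. We may therefore assume that it observes only positions, signs and rewards.

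\emph{Two comparison models.} Let $\Q_j$ be the model in which issued tickets carry a $\mathrm{Ber}(\vartheta)$ bit instead of the bit $1$. It can be coupled to agree with the true model until an issued ticket is redeemed. Under $\Q_j$, every bit is $\mathrm{Ber}(\vartheta)$, is used at most once, and has no effect before it is used. The positions thus form a Markov chain that is unaffected by the actions, the signs and $j$.

Let $\Q$ be obtained from $\Q_j$ by deleting $\sigma_j\epsilon_0$ from the rewards. The law of the observations under $\Q$ does not depend on $j$. Let $Z_{j,t}$ be the likelihood ratio of $\Q_j$ to $\Q$ for the rewards before time $t$. It changes only at choice positions. Each factor is at most $1+2\epsilon_0$ and has conditional $\Q_j$-mean in $[1,1+2\epsilon_0^2]$. By Doob's inequality,
\begin{equation}\label{eq:doob}
\Q_j\Big(\max_{t\le n}Z_{j,t}>2^{d/2}\Big)\le2^{-d/2}e^{d/6}\le2^{-d/4}.
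\end{equation}
A change of measure also gives
\begin{equation}\label{eq:guess}
2^{-d}\sum_j\Q_j\big(\hat\jmath=j,\ Z_{j,n}\le2^{d/2}\big)\le2^{-d/2}\sum_j\Q(\hat\jmath=j)=2^{-d/2}.
\end{equation}

\emph{Issued tickets are rarely redeemed.} Extend the run beyond time $n$ with passive actions. If the position at time $t$ is a choice position, its \emph{window} consists of time $t$ and the next $\Lambda-1$ visits to the same position. Let $B_{j,t}$ be the event that time $t$ has a window and that $2a-1=\sigma_j$ at all $\Lambda$ of its times. Redeeming an issued ticket within the run requires $B_{j,t}$ for some $t<n$.

Fix $t$, and let $X$ count the visits to all choice positions from the start to the end of the window. Successive choice positions are independent and uniform. Given the past, $X-1$ is therefore a sum of $\Lambda-1$ independent geometric variables with mean $M$. For large $L$,
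\[
\E_\Q\big[(1+2\epsilon_0)^X\mid\text{past}\big]\le\Big(\frac{1+2\epsilon_0}{1-2\epsilon_0M}\Big)^\Lambda\le2.
\]
Put $w_j=2^{-d}Z_{j,t}\one\{Z_{j,t}\le2^{d/2}\}$ and $\bar w=\sum_jw_j$. Then $w_j\le2^{-d/2}$ and $\E_\Q\bar w\le1$. Changing measure at the end of the window gives
\[
2^{-d}\sum_j\Q_j\big(B_{j,t},\ Z_{j,t}\le2^{d/2}\big)\le\E_\Q\Big[(1+2\epsilon_0)^X\sum_jw_j\one_{B_{j,t}}\Big].
\]
Under $\Q$, condition on the history before time $t$ and on all positions. The $2^d$ sign patterns over the window are then independent and uniform on $\{\pm1\}^\Lambda$. For a pattern $\mathbf{a}$, let $\Sigma_{\mathbf{a}}$ be the sum of $w_j$ over those $j$ that have this pattern. However the actions are chosen,
\[
\sum_jw_j\one_{B_{j,t}}\le\max_{\mathbf{a}}\Sigma_{\mathbf{a}}\le\Big(\sum_{\mathbf{a}}\Sigma_{\mathbf{a}}^2\Big)^{1/2}.
\]
By Jensen's inequality, the conditional mean of the right side is at most
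\[
\Big(2^{-\Lambda}\bar w^2+\sum_jw_j^2\Big)^{1/2}\le2^{-\Lambda/2}\bar w+2^{-d/4}\bar w^{1/2}.
\]
Since $\Lambda=8L$ and $d\ge16L$, we conclude that
\begin{equation}\label{eq:window}
2^{-d}\sum_j\Q_j\big(B_{j,t},\ Z_{j,t}\le2^{d/2}\big)\le4\cdot2^{-4L}.
\end{equation}

Add \eqref{eq:doob}, \eqref{eq:guess}, the bound \eqref{eq:window} for each $t<n$, and the error from the tags. The probability of $\hat\jmath=j$ in the true model is at most $2^{-d/4}+2^{-d/2}+4\cdot2^{-L}+4^{-L}$, which tends to $0$.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:aux}
Under Assumption~\ref{as:mix}, equation \eqref{eq:bellman} has a bounded measurable solution $V_\lambda$, unique up to an additive constant. It satisfies $\spn(V_\lambda)\le2\tau(1+|\lambda|)$, and $D_\lambda(s)$ is $G$-Lipschitz in $\lambda$. If Assumption~\ref{as:ind} also holds, then so does \eqref{eq:sector}.
\end{lemma}

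\begin{proof}
Assumption~\ref{as:mix} gives $\spn(P_\pi^th)\le2^{-\lfloor t/\tau\rfloor}\spn(h)$. By iteration, for bounded $U,h$ and $\gamma\in[0,1]$,
\begin{equation}\label{eq:poisson}
U=h+\gamma P_\pi U\quad\Longrightarrow\quad\spn(U)\le2\tau\spn(h).
\end{equation}
Also, $\max_aQ(s,a)-\max_aQ'(s,a)$ lies between the two values of $(Q-Q')(s,a)$. It is therefore their average under some randomized policy $\pi$.

Let $V^\gamma$ be the optimal $\gamma$-discounted value at subsidy $\lambda$. By \eqref{eq:poisson}, $\spn(V^\gamma)\le2\tau(1+|\lambda|)$. For a suitable $\pi$,
\[
V^\gamma-V^{\gamma'}=(\gamma-\gamma')P_\pi V^{\gamma'}+\gamma P_\pi(V^\gamma-V^{\gamma'}).
\]
By \eqref{eq:poisson} again, $V^\gamma-V^\gamma(s_0)$ converges uniformly as $\gamma\uparrow1$, for any fixed $s_0$. The limit solves \eqref{eq:bellman} and obeys the same span bound.

If $V$ and $V'$ are bounded solutions at $\lambda$ and $\lambda'$, then for a suitable $\pi$,
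\[
V-V'=(\lambda-\lambda')\pi(0\mid\cdot)+\text{const}+P_\pi(V-V').
\]
Hence $\spn(V-V')\le2\tau|\lambda-\lambda'|$. This proves uniqueness. It also proves the Lipschitz bound, since $D_\lambda=r(\cdot,1)-r(\cdot,0)-\lambda+(P_1-P_0)V_\lambda$. Under Assumption~\ref{as:ind}, continuity gives $D_{W(s)}(s)=0$, and the second part of \eqref{eq:sector} follows.

The same construction with only the passive action yields a relative value function $V$ with $\spn(V)\le2\tau$. Then $r(\cdot,1)-r(\cdot,0)-G+(P_1-P_0)V\le0$, so $V$ solves \eqref{eq:bellman} at $\lambda=G$. Thus $D_G\le0$ and $W\le G$. Using only the active action gives $W\ge-G$.
\end{proof}

\begin{lemma}\label{lem:res}
Every arm that satisfies Assumptions~\ref{as:mix}--\ref{as:ind} has a resolution.
\end{lemma}

\begin{proof}
By continuity of measure, every $w\in\mathbb{R}$ lies in an open interval $I_w$ with $\mu(W\in I_w\setminus\{w\})\le1/(\rho\kappa)$. These intervals cover $[-G-1,G+1]$. Choose $\zeta\le1$ smaller than a Lebesgue number of this cover. An interval of length at most $\zeta$ then either misses $[-G,G]$ or lies in some $I_w$.
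\end{proof}

\end{document}
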